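# Channel Coupling Improves the Convergence Rate of Total Variation on Generic Smooth Images

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coupled vectorial total variations are observed to reconstruct better than channelwise ones. We prove that on the smooth parts of an image the two differ in their rate of convergence. Consider a generic planar $C^2$ image with at least two channels, observed on $n$ pixels in Gaussian noise. Denoising with the spatially continuous $l^2$-coupled total variation has interior squared error $O(n^{-2/3}\log^2 n)$, the minimax rate up to the logarithm. With the channelwise total variation the error is at least $n^{-4/7}$ up to logarithms, even if the weights are chosen with knowledge of the clean image. The upper bound extends to the convex relaxation of Strekalovskiy, Chambolle, and Cremers for nonconvex data terms with suitable smooth minorants, whether or not the relaxation is tight. For denoising we also compute the exact asymptotic error where the Jacobian has rank two. Where it has rank one and the level lines are curved, we show that coupling does not improve the exponent $4/7$ for any weight above $Cn^{-1/2}\log n$.

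**Key words.** vectorial total variation, convex relaxation, denoising, convergence rates

**AMS subject classifications.** 68U10, 62G08, 49Q20

## 1. Introduction.

### 1.1. Coupled regularizers.

The Rudin–Osher–Fatemi (ROF) model [19] has many extensions to color images and motion fields. One may add up the total variations of the channels, which gives $TV_{l^1}$. One may integrate the Euclidean norm of the whole Jacobian, which gives $TV_{l^2}$ [6]. Further couplings are studied in [4, 12, 13]. Building on functional lifting [18], Strekalovskiy, Chambolle, and Cremers [23] found a convex relaxation that combines such couplings with nonconvex data terms; see also [15]. In their experiments $TV_{l^2}$ was consistently more accurate than $TV_{l^1}$.

Two questions remain. The first is why coupling helps, and by how much. The usual explanation is that it aligns the edges of different channels, which says nothing about regions without edges. The second is whether the relaxed solution is close to the true image. Bounds such as those in [16, 23] control only its energy.

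The statistical theory of total variation deals mainly with one channel. For $n$ pixels, Hütter and Rigollet [14] obtain the squared error $n^{-1/2}$, up to logarithms, for Lipschitz images. This is also the minimax rate over balls of bounded variation [20]. The rate $n^{-3/4}$ is known for anisotropic total variation and images that are constant on a few rectangles [8, 24]. For $C^2$ images the minimax rate is $n^{-2/3}$ [22]. We know of no earlier result showing that a first-order total variation attains this rate, or that the choice of coupling changes the exponent.

### 1.2. Energy minimization with noisy data.

Divide $\Omega=(0,1)^2$ into $n$ square pixels of side $h=n^{-1/2}$. Let $u^0\in L^2(\Omega;\mathbb R^k)$ be the clean image and $u^0_h$ its pixelwise average. We observe $y=u_h^0+\xi$, where $\xi$ is constant on each pixel and has independent $N(0,\sigma^2I_k)$ values, with $\sigma>0$ fixed. We compare the minimizers of

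$$
\tfrac12\|u-y\|_2^2+\lambda\int_\Omega|Du| \tag{1.1}
$$

and

$$
\tfrac12\|u-y\|_2^2+\sum_{i=1}^k\lambda_i\int_\Omega|Du_i|. \tag{1.2}
$$

Here $|\cdot|$ is the Euclidean norm, also for matrices. For $BV$ functions and their chain rule we refer to [2].

**Theorem 1.1.** *Let $k\ge2$, let $V\subset\Omega$ be a closed square, and let $u^0$ be $C^2$ near $V$. Assume the following.*

- *(G1) The function $J=\det\nabla(u_1^0,u_2^0)$ and its gradient have no common zero in $V$.*
- *(G2) At some interior point of $V$, some channel of $u^0$ has nonzero gradient and a level line of nonzero curvature.*

*Then the following hold with probability tending to one as $n\to\infty$.*

*(i) The minimizer of (1.1) with $\lambda=n^{-1/3}\log n$ satisfies*
$$\|u-u^0\|_{L^2(V)}^2\le Cn^{-2/3}\log^2n.$$

*(ii) Simultaneously for all $\lambda_1,\dots,\lambda_k\ge0$, the minimizer of (1.2) satisfies*
$$\|u-u^0\|_{L^2(V)}^2\ge n^{-4/7}\log^{-45}n.$$

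*Conditions (G1) and (G2) hold on an open and dense subset of $C^2(\overline\Omega;\mathbb R^k)$.*

Away from $V$ the image may contain arbitrary edges and textures. We make no claim about the error at those edges. All results concern the spatially continuous regularizers, and the powers of the logarithm are not optimized.

### 1.3. Contributions.

The quantity that governs the rate is the smaller singular value of $\nabla u^0/|\nabla u^0|$. We prove the following.

- We bound the error of every minimizer of the relaxation of [23] by an explicit integral of this singular value (Theorem 2.1). The data term may be nonconvex and nonseparable, provided it has a smooth separable minorant with quadratic growth in expectation. Under (G1) the bound is $O(n^{-2/3}\log^2n)$.
- Where $\nabla u^0$ has rank two and $\lambda$ is a multiple of $n^{-1/3}$, we determine the limit of $n^{2/3}$ times the squared error of (1.1). The same formula holds for every norm that is smooth and elliptic along $\nabla u^0$ (Theorem 3.3).
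- Where $\nabla u^0$ has rank one and the level lines are curved, the best exponent for (1.1) is $4/7$ (Theorem 3.4). This covers all weights if $k=1$, and all weights above $Cn^{-1/2}\log n$ if $k\ge2$.

Several ingredients have precedents. Rigidity away from rank-one matrices underlies Alberti's theorem [1] and its elliptic proof [10]. Our excess is a local Bregman distance in the sense of [7]. Bounding noise by solving a Poisson equation is familiar from [3, 14], and a directional bound for scalar noise appears in [24]. The anisotropic scaling in section 3.3 is that of interfaces in a random field [11, 17]. Deducing fluctuations from a small shift of the noise follows the approach of [9].

## 2. Error bound for the convex relaxation.

### 2.1. Framework.

Write $\Lambda=\log n$ and $\delta=h\Lambda$, and let $n$ be large. Let $U$ be open with $\overline U\subset\Omega$, and let $V\subset U$ be a closed square. Assume that $u^0$ is $C^2$ and $\nabla u^0\ne0$ near $\overline U$. Put

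$$
P=\frac{\nabla u^0}{|\nabla u^0|}\in\mathbb R^{k\times2},\qquad s=\min_{|\omega|=1}|P\omega| .
$$

The function $s$ is Lipschitz and vanishes exactly where $\nabla u^0$ has rank one. Constants $c,C$ never depend on $n$, $\lambda$, or the parameter $\alpha$ introduced below.

Let $\Gamma$ be a compact interval with $u^0(U)\subset\Gamma^k$. Let the data term $g:\Omega\times\Gamma^k\to\mathbb R$ be bounded, measurable in $x$, and continuous in the label. The relaxed variable is $v\in BV(\Omega\times\Gamma;[0,1]^k)$, where $v_i(x,t)=\pi_{i,x}((t,\infty))$ for probability measures $\pi_{i,x}$ on $\Gamma$. Define the measures

$$
\mu_i=\int_\Gamma|Dv_i(\cdot,t)|\,dt,\qquad R=|(\mu_1,\dots,\mu_k)|
$$

on $\Omega$. The relaxation of $\int g(x,u)\,dx+\lambda TV_{l^2}(u)$ from [23, section 3.3] is

$$
\mathcal E(v)=\int_\Omega G(x,v)\,dx+\lambda R(\Omega), \tag{2.1}
$$

$$
G(x,v)=\sup\Big\{\sum_i\int\gamma_i\,d\pi_{i,x}\ \Big|\ \gamma_i\in C(\Gamma),\ \sum_i\gamma_i(t_i)\le g(x,t)\ \ \forall t\in\Gamma^k\Big\}.
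$$

We take this supremum pointwise in $x$, since the data jump between pixels. Thresholding $v$ at $\frac12$ gives an image $\hat u$ whose component $\hat u_i(x)$ is a median of $\pi_{i,x}$. Therefore

$$
|\hat u-u^0|^2\le2q,\qquad q(x):=\sum_i\int|t-u_i^0(x)|^2\,d\pi_{i,x}(t).
$$

The data term is random. We assume that there are a constant $K$ and random functions $\gamma_i:U\times\Gamma\to\mathbb R$ with the following properties. The restrictions of $(\gamma_i)_i$ to distinct pixels are independent, and for $x\in U$:

- (H1) $g(x,t)\ge g(x,u^0(x))+\sum_i\gamma_i(x,t_i)$ for $t\in\Gamma^k$, and $\gamma_i(x,u_i^0(x))=0$.
- (H2) $\mathbb E\gamma_i(x,t)\ge K^{-1}(t-u_i^0(x))^2-Kh^2$ for $t\in\Gamma$.
- (H3) $|\partial_t^2\gamma_i|+|\partial_t^3\gamma_i|\le K$, and on each pixel $\mathbb E\exp\big(K^{-2}\sup_x|\partial_t\gamma_i(x,u_i^0(x))|^2\big)\le2$.

The quadratic data term of (1.1) satisfies these assumptions. Nonconvex examples are given in section 4.

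**Theorem 2.1.** *Assume (H1)–(H3). There are $c_0,C>0$ such that, whenever*

$$
\sqrt\lambda\le\alpha\le c_0,\qquad \delta^2\le c_0\lambda^2\alpha, \tag{2.2}
$$

*with probability at least $1-h$ every minimizer of (2.1) satisfies*

$$
\tfrac12\|\hat u-u^0\|^2_{L^2(V)}\le\int_Vq\,dx\le C\mathcal B,\qquad
\mathcal B:=\lambda\alpha^2+\frac{\delta^2}{\lambda}\int_U\frac{dx}{s+\alpha}. \tag{2.3}
$$

We prove this in section 2.5, after treating the linear and nonlinear parts of the noise separately. Note that (2.2) implies $h\le\delta\le\lambda\le\alpha$, $\lambda^2\le\mathcal B$, and $h^2\le\delta^2/\lambda\le C\mathcal B$.

### 2.2. Concrete example: A plane wave.

Let $\Pi_P$ be the orthogonal projection onto the complement of $P$ in $\mathbb R^{k\times2}$. The Hessian of the Euclidean norm at $\nabla u^0$ is $|\nabla u^0|^{-1}\Pi_P$. A wave with amplitude $a\in\mathbb R^k$ and frequency $\omega\in\mathbb R^2$ is thus penalized in proportion to

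$$
|\Pi_P(a\otimes\omega)|^2=|a|^2|\omega|^2-(a\cdot P\omega)^2\ge s^2|a|^2|\omega|^2. \tag{2.4}
$$

For one channel, waves in the direction of the gradient cost nothing to second order. If $s>0$, all waves are penalized, as they would be by a quadratic regularizer.

The next lemma expresses this without any linearization. Call a random $\zeta:\Omega\to\mathbb R^k$ a *noise field* if it is centered, its restrictions to distinct pixels are independent, and on each pixel $\mathbb E\exp(c\sup|\zeta|^2)\le2$.

**Lemma 2.2.** *Let $\zeta$ be a noise field and $h\le\alpha\le1$. Let $P$ be a constant matrix with $|P|=1$, and put $s=\min_{|\omega|=1}|P\omega|$. With probability at least $1-h^{10}$, every $\varphi\in BV$ with compact support in $\Omega$ satisfies*

$$
\Big|\int\zeta\cdot\varphi\Big|\le\frac{C\delta}{\sqrt{s+\alpha}}\Big(\frac1\alpha\int|\varphi|+\int|\Pi_PD\varphi|+\alpha\int|D\varphi|\Big).
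$$

*The constant does not depend on $P$.*

The proof is in Appendix A.

### 2.3. The linear part of the noise.

Fix $\chi\in C_c^\infty(U;[0,1])$ with $\chi=1$ on $V$, and let $\eta=\chi^2$. Given $m\in BV(\Omega;\mathbb R^k)$ and a finite measure $R\ge|Dm|$, put

$$
w=m-u^0,\qquad e=R-P:Dm\ge0,\qquad Y=\int\eta\,de .
$$

We call $e$ the excess and write $\sqrt{eR}$ for the measure $(de/dR)^{1/2}R$. Let $X$ be any number with $X\ge\|\chi w\|_2$. For Lipschitz $\varphi$, integration by parts gives

$$
\int\varphi\eta\,dR=\int\varphi\eta\,de+\int\varphi\eta|\nabla u^0|\,dx-\int w\cdot\operatorname{div}(\varphi\eta P)\,dx. \tag{2.5}
$$

In particular,

$$
\int\eta\,dR\le C(1+X+Y). \tag{2.6}
$$

**Lemma 2.3.** *Let $\zeta$ be a noise field, and assume (2.2) with $c_0$ small. With probability at least $1-h^2$, simultaneously for all $m,R,X$ as above,*

$$
\Big|\int\eta\,\zeta\cdot w\Big|\le\frac\lambda4Y+C\sqrt{\mathcal B}\,X+C\mathcal B .
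$$

*Proof.* Take a partition of unity $(\phi_j)$ on $\operatorname{supp}\chi$, subordinate to discs of radius $\alpha$ with centers $x_j$ and bounded overlap, such that $|\nabla\phi_j|\le C/\alpha$. On the $j$th disc, $\beta:=s+\alpha$ is comparable to $\beta(x_j)$, and $|P-P(x_j)|\le C\alpha$.

We have $\Pi_PDw=\Pi_PDm$. In terms of densities, $|\Pi_PDm|^2\le R^2-(P:Dm)^2\le2eR$. Hence on this disc

$$
|\Pi_{P(x_j)}Dw|\le\sqrt{2eR}+C\alpha(R+dx).
$$

Apply Lemma 2.2 to $P(x_j)$ and $\phi_j\eta w$, and sum over the $O(\alpha^{-2})$ discs. This yields

$$
\Big|\int\eta\,\zeta\cdot w\Big|\le C\delta\int\beta^{-1/2}\Big(\frac{\chi|w|}{\alpha}\,dx+\eta\,d\sqrt{eR}+\alpha\eta\,(dR+dx)\Big).
$$

Since $\alpha^2\ge\lambda$, the first term is at most $C\sqrt{\mathcal B}X$. By Young's inequality the others are at most

$$
\frac\lambda8Y+C\int\varphi\eta\,(dR+dx),\qquad \varphi:=\lambda\alpha^2+\frac{\delta^2}{\lambda\beta}.
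$$

Now $\int_U\varphi\le\mathcal B$, $\varphi\le2c_0\lambda$, and $|\nabla\varphi|\le C\varphi/\alpha$. It follows that $\int_U(\varphi^2+|\nabla\varphi|^2)\le C\mathcal B$. By (2.5),

$$
\int\varphi\eta\,dR\le2c_0\lambda Y+C\mathcal B+C\sqrt{\mathcal B}X.
$$

The claim follows for small $c_0$. ■

### 2.4. The nonlinear part of the noise.

For a relaxed variable $v$, let $m_i(x)$ be the mean of $\pi_{i,x}$. Then $Dm_i=\int_\Gamma Dv_i(\cdot,t)\,dt$, so $|Dm|\le R$. Moreover $|w|^2\le q$, and we may use the notation of section 2.3 with $X^2=\int\eta q$.

Expand the centered minorants as

$$
\partial_t(\gamma_i-\mathbb E\gamma_i)(x,t)=-\zeta_i(x)+(t-u_i^0(x))\,b_i(x,t).
$$

By (H3), $b_i$ is uniformly bounded and uniformly Lipschitz in $t$. Extended by zero, $\zeta$ and each $b_i(\cdot,t)$ are noise fields. For $F\in C^1(\Gamma)$ we have

$$
\int F\,d\pi_{i,x}-F(u_i^0)=\int_\Gamma F'(t)\,(v_i-1_{\{u_i^0>t\}})\,dt.
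$$

Thus (H1) and (H2) give

$$
\int\eta\,\big(G(x,v)-g(x,u^0)\big)\,dx\ge K^{-1}X^2-Ch^2-\int\eta\,\zeta\cdot w+\mathcal N, \tag{2.7}
$$

where

$$
\mathcal N=\sum_i\int_\Gamma\int b_i(x,t)\varphi_{i,t}(x)\,dx\,dt,\qquad
\varphi_{i,t}=\eta\,(t-u_i^0)\big(v_i(\cdot,t)-1_{\{u_i^0>t\}}\big).
$$

**Lemma 2.4.** *Assume (2.2) with $c_0$ small. With probability at least $1-h^2$, every $v$ satisfies*

$$
|\mathcal N|\le\frac\lambda4Y+C\sqrt{\mathcal B}\,X+C\mathcal B.
$$

*Proof.* Apply Lemma 2.2 with one channel and $\alpha=1$, for each $t$ in an $h$-net of $\Gamma$. Since $b_i$ is Lipschitz in $t$, we obtain for all $t$ and all compactly supported $\varphi$

$$
\Big|\int b_i(\cdot,t)\varphi\Big|\le C\delta\Big(\int|\varphi|+\int|D\varphi|\Big).
$$

The function $(t-u_i^0)1_{\{u_i^0>t\}}$ is Lipschitz, so

$$
D\varphi_{i,t}=\eta\,(t-u_i^0)Dv_i+(v_i-1_{\{u_i^0>t\}})\,\nabla\big(\eta\,(t-u_i^0)\big).
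$$

Also $\int_\Gamma|v_i-1_{\{u_i^0>t\}}|\,dt\le\sqrt q$. Consequently,

$$
|\mathcal N|\le C\delta\Big(X+\sum_i\int\eta\,d\nu_i\Big),\qquad
\nu_i:=\int_\Gamma|t-u_i^0|\,|Dv_i(\cdot,t)|\,dt\le C\mu_i. \tag{2.8}
$$

Let $P_i$ be the $i$th row of $P$ and $a_i=|P_i|$. Then $\sum a_i^2=1$, and the excess splits into nonnegative parts:

$$
e=\Big(R-\sum_ia_i\mu_i\Big)+\sum_i\int_\Gamma\big(a_i|Dv_i|-P_i\cdot Dv_i\big)\,dt .
$$

The first part equals $\frac12|d\mu/dR-a|^2R$. Hence $\mu_i\le a_iR+\sqrt{2eR}$.

The second part gives

$$
\int\eta a_i\,d\nu_i\le CY+\int_\Gamma\int\eta\,|t-u_i^0|\,P_i\cdot Dv_i\,dt .
$$

The inner integral on the right equals

$$
-\int\big(v_i-1_{\{u_i^0>t\}}\big)\operatorname{div}\big(\eta|t-u_i^0|P_i\big)\,dx,
$$

because $\operatorname{div}(\eta(u_i^0-t)_+P_i)$ has integral zero. It follows that $\int\eta a_i\,d\nu_i\le C(X+Y)$.

Given $\tau>0$, use this bound on $\{a_i\ge\tau\}$ and the bound for $\mu_i$ on $\{a_i<\tau\}$. With Young's inequality and (2.6) we get

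$$
\int\eta\,d\nu_i\le C\tau^{-1}(X+Y)+C\tau(1+X+Y).
$$

Insert this in (2.8) with $\tau=C_1\delta/\lambda$. The result is

$$
|\mathcal N|\le C\delta X+\frac{C\lambda}{C_1}(X+Y)+CC_1\frac{\delta^2}{\lambda}(1+X+Y).
$$

Since $\delta^2/\lambda\le c_0\lambda$, it suffices to choose first $C_1$ large and then $c_0$ small. ■

### 2.5. Proof of Theorem 2.1.

Compare a minimizer $v$ with $v_i'=(1-\eta)v_i+\eta1_{\{u_i^0>t\}}$. By the definition of $G$,

$$
G(x,v')\le(1-\eta)G(x,v)+\eta\,g(x,u^0).
$$

The product rule, the coarea formula, and the triangle inequality give

$$
R'\le(1-\eta)R+\big(\eta|\nabla u^0|+|\nabla\eta|\sqrt q\big)\,dx .
$$

Minimality and (2.5) with $\varphi=1$ now imply

$$
\int\eta\,\big(G(x,v)-g(x,u^0)\big)\,dx+\lambda Y\le C\lambda X .
$$

Combining this with (2.7) and Lemmas 2.3 and 2.4, we find

$$
K^{-1}X^2+\tfrac\lambda2Y\le C\sqrt{\mathcal B}X+C\mathcal B.
$$

Therefore $X^2\le C\mathcal B$. ■

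## 3. Sharp rates for the ROF model.

### 3.1. Optimality condition.

We return to the Gaussian model of section 1.2 and keep the assumptions on $u^0$, $U$, and $V$ from section 2.1. For a norm $f$ on $\mathbb R^{k\times2}$ with dual norm $f_*$, let $u_\lambda$ minimize

$$
\tfrac12\|u-y\|_2^2+\lambda\int_\Omega f(Du).
$$

The map $y\mapsto u_\lambda$ is nonexpansive in $L^2$. Replacing $u_h^0$ by $u^0$ on $U$ thus changes $u_\lambda$ by $O(h)$, uniformly in $\lambda$. This affects none of our error bounds, so in this section we take $y=u^0+\xi$ on $U$.

**Lemma 3.1.** *Let $\lambda>0$ and $u=u_\lambda$. There is $z\in L^\infty(\Omega;\mathbb R^{k\times2})$, depending measurably on the noise, with the following property. For every finite measure $\mu\ge dx+|Du|$, it has a Borel representative such that $f_*(z)\le1$, $z:Du=f(Du)$, and*

$$
\int(u-y)\cdot\psi+\lambda\int z:D\psi=0\qquad\text{for all }\psi\in BV(\Omega;\mathbb R^k)\text{ with }|D\psi|\ll\mu. \tag{3.1}
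$$

This is a form of the standard optimality condition. A proof is included in Appendix B.

**Proposition 3.2.** *Let $f=|\cdot|$ and assume (2.2) with $c_0$ small. Put $e=|Du_\lambda|-P:Du_\lambda$. With probability at least $1-h^2$,*

$$
\|u_\lambda-u^0\|^2_{L^2(V)}+\lambda e(V)+\lambda\int_V|z-P|^2dx\le C\mathcal B,\qquad |Du_\lambda|(V)\le C .
$$

*Proof.* Use section 2.3 with $m=u_\lambda$, $R=|Du_\lambda|$, and $X=\|\chi w\|_2$. We have

$$
(z-P):Dw=e+|\nabla u^0|(1-z:P)\,dx\ge e+c|z-P|^2dx.
$$

Testing (3.1) with $\eta w$ therefore gives, for every $\lambda>0$,

$$
X^2+\lambda Y+c\lambda\int\eta|z-P|^2dx\le\int\eta\,\xi\cdot w+C\lambda X. \tag{3.2}
$$

Now apply Lemma 2.3. The last assertion follows from (2.6) and $\mathcal B\le C\lambda$. ■

### 3.2. The case of rank two.

Where $f$ is twice differentiable, define the symmetric $k\times k$ matrix $A_x(\omega)$ by

$$
a\cdot A_x(\omega)a=D^2f(\nabla u^0(x))[a\otimes\omega,a\otimes\omega].
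$$

**Theorem 3.3.** *Suppose that $f$ is $C^3$ near $\nabla u^0(\overline U)$ and that $A_x(\omega)$ is positive definite for $x\in\overline U$ and $\omega\ne0$. Let $\lambda=\kappa n^{-1/3}$ with fixed $\kappa>0$. Then, in probability,*

$$
n^{2/3}\|u_\lambda-u^0\|_{L^2(V)}^2\to\int_V\Big(\kappa^2|\operatorname{div}Df(\nabla u^0)|^2+\frac{\sigma^2}{8\pi^2\kappa}\int_{S^1}\operatorname{tr}A_x(\omega)^{-1}d\omega\Big)dx .
$$

*For $TV_{l^2}$ the hypothesis means that $\nabla u^0$ has rank two on $\overline U$, and the limit is*

$$
\int_V\Big(\kappa^2|\operatorname{div}P|^2+\frac{\sigma^2|\nabla u^0|}{4\pi\kappa}\Big(k-1+\frac1{s\sqrt{1-s^2}}\Big)\Big)dx. \tag{3.3}
$$

*Proof.* Let $Q\subset V$ be a square with center $x_0$ and small side $r$, fixed as $n\to\infty$. We construct a $C^1$ solution of the optimality condition on $2Q$, compare it with $u_\lambda$, and then linearize. Outside Step 2, the constants $C$ are independent of $r$ and $x_0$.

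*Step 1: A local solution.* Put $A=D^2f(\nabla u^0(x_0))$ and $\mathcal L=I-\lambda\operatorname{div}A\nabla$ on $\mathbb R^2$. By scaling and the Mikhlin multiplier theorem [21], the operators

$$
\mathcal L^{-1},\qquad\sqrt\lambda\,\nabla\mathcal L^{-1},\qquad\lambda\nabla^2\mathcal L^{-1} \tag{3.4}
$$

are bounded on $L^p$, uniformly in $\lambda$ and $2\le p\le12$.

Let $\chi_Q$ be a cutoff that equals one on $2Q$, is supported in $3Q$, and satisfies $|\nabla\chi_Q|\le C/r$. Let $T$ be the projection of $\mathbb R^{k\times2}$ onto the ball of radius $r$. Define

$$
N(x,Z)=\chi_Q(x)\big[Df(\nabla u^0(x)+TZ)-Df(\nabla u^0(x))-A\,TZ\big].
$$

Then $N(x,0)=0$, the Lipschitz constant of $N$ in $Z$ is at most $Cr$, and $|\partial_xN|\le C|Z|$. Set

$$
b=\operatorname{div}Df(\nabla u^0),\qquad F=1_{2Q}(\xi+\lambda b),\qquad\psi=\mathcal L^{-1}F.
$$

For small $r$, the contraction principle for $\nabla w$ in $L^2\cap L^{12}$ gives a solution of

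$$
w=\psi+\lambda\mathcal L^{-1}\operatorname{div}N(x,\nabla w). \tag{3.5}
$$

It satisfies $\|\nabla w\|_p\le2\|\nabla\psi\|_p$. Taking difference quotients in (3.5) also gives $\|\nabla^2w\|_p\le C\lambda^{-1}\|F\|_p$. With probability tending to one, $\|F\|_p\le C$.

To estimate $\nabla\psi$, convolve it with a Gaussian of width $h$. This changes it by at most $Ch\|\nabla^2\psi\|_p\le Ch^{1/3}$ in $L^p$. The contribution of $\lambda b$ is at most $C\sqrt\lambda$. What remains is a centered Gaussian field, obtained by convolving $1_{2Q}\xi$ with a kernel of squared $L^2$-norm at most

$$
C\int|\omega|^2(1+\lambda|\omega|^2)^{-2}e^{-h^2|\omega|^2}d\omega\le C\Lambda\lambda^{-2}.
$$

Both the supremum and the integral of its variance are therefore at most $Ch^2\Lambda\lambda^{-2}=Ch^{2/3}\Lambda$. By Markov's inequality, with probability tending to one,

$$
\|\nabla w\|_4+\|\nabla w\|_{12}\le h^{1/3}\Lambda,\qquad
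\|\nabla w\|_\infty\le C\|\nabla w\|_{12}^{5/6}\|\nabla^2w\|_{12}^{1/6}\le Ch^{1/6}\Lambda .
$$

In particular, the projection $T$ is inactive. On $2Q$ the function $\tilde u=u^0+w$ is $C^1$ and solves $\tilde u-y=\lambda\operatorname{div}\tilde z$ with $\tilde z=Df(\nabla\tilde u)$.

*Step 2: Comparison.* Put $d=u_\lambda-\tilde u$ and $\Delta=z-\tilde z$. We have $\Delta:Du_\lambda\ge0$. For small fixed $\tau>0$,

$$
z:(\nabla\tilde u+\tau\Delta)\le f(\nabla\tilde u+\tau\Delta)\le\tilde z:(\nabla\tilde u+\tau\Delta)+C\tau^2|\Delta|^2 .
$$

Hence $-\Delta:\nabla\tilde u\ge c|\Delta|^2$, and so $\Delta:Dd\ge c|\Delta|^2dx$.

Since $\tilde z$ is continuous, its equation extends to compactly supported $BV$ test functions. Test both equations with $\phi^2d$, where $\phi$ is a cutoff supported inside $2Q$. This gives

$$
\|\phi d\|_2^2+c\lambda\|\phi\Delta\|_2^2\le2\lambda\int\phi\,|d|\,|\Delta|\,|\nabla\phi| .
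$$

Boundedness of $\Delta$ yields $\|\phi d\|_2\le C\lambda$, while Young's inequality yields $\|\phi d\|_2\le C\sqrt\lambda\,\||d|\nabla\phi\|_2$. Using two nested cutoffs, we obtain $\|d\|_{L^2(Q)}=O(\lambda^{3/2})=O(h)$.

*Step 3: Linearization.* We have $N(x,\nabla w)=A'(x)\nabla w+O(|\nabla w|^2)$, where $|A'|\le Cr$ and $|\nabla A'|\le C$. Write each component of $A'\nabla w$ as a derivative of $A'w$ minus a term containing $w\nabla A'$. Then (3.4) and (3.5) give

$$
\|w-\psi\|_2\le C(r+\sqrt\lambda)\|w\|_2+C\sqrt\lambda\|\nabla w\|_4^2 .
$$

Consequently $\|w-\psi\|_2\le Cr\|\psi\|_2+O(h\Lambda^2)$.

The mean of $\psi$ is $\lambda(1_{2Q}b+o(1))$ in $L^2$. The kernel of $\mathcal L^{-1}$ is $\lambda^{-1}\Phi(\cdot/\sqrt\lambda)$, where

$$
\|\Phi\|_2^2=\frac1{4\pi^2}\int_{\mathbb R^2}\operatorname{tr}(I+A_{x_0}(\omega))^{-2}d\omega=\frac1{8\pi^2}\int_{S^1}\operatorname{tr}A_{x_0}(\omega)^{-1}d\omega .
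$$

The total variance of $\psi(x)$ is $\sigma^2h^2$ times the squared $L^2$-norm of the pixelwise average of this kernel, centered at $x$ and cut off outside $2Q$. Since $h\ll\sqrt\lambda\ll r$, it equals $(1+o(1))\sigma^2h^2\lambda^{-1}\|\Phi\|_2^2$, uniformly on $Q$. Also $\mathbb E\|\psi\|_2^2\le C|Q|h^{4/3}$.

The norms $\|\psi\|_2$ and $\|\psi\|_{L^2(Q)}$ are $\sigma h$-Lipschitz functions of the underlying standard Gaussian variables. They therefore differ from their root mean squares by $O(h)$ in probability [5]. Altogether, with probability tending to one,

$$
\Big|\,h^{-4/3}\|u_\lambda-u^0\|^2_{L^2(Q)}-\kappa^2\int_Q|b|^2-\frac{\sigma^2}{\kappa}\|\Phi\|_2^2|Q|\,\Big|\le Cr|Q| .
$$

Tile $V$ by such squares and let $r\to0$.

For $TV_{l^2}$, use coordinates in which $|P\omega|^2=(1-s^2)\omega_1^2+s^2\omega_2^2$. By (2.4), for $|\omega|=1$ the matrix $|\nabla u^0|A_x(\omega)$ has $k-1$ eigenvalues equal to one. Its remaining eigenvalue is $s^2\omega_1^2+(1-s^2)\omega_2^2$, whose reciprocal has mean $1/(s\sqrt{1-s^2})$ on $S^1$. This gives (3.3). ■

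### 3.3. The case of rank one.

If $P=\theta\otimes\nu$ with unit vector fields $\theta$ and $\nu$, then $\theta\cdot\operatorname{div}P=\operatorname{div}\nu$ is the curvature of the level lines. Curved level lines thus imply the condition on $\operatorname{div}P$ in the next theorem.

**Theorem 3.4.** *Let $f=|\cdot|$. Suppose that $\nabla u^0$ has rank one on $U$ and that $\operatorname{div}P\not\equiv0$ there. Let $I=[0,\infty)$ if $k=1$. If $k\ge2$, let $I=[C_0\delta,\infty)$ with a sufficiently large constant $C_0$. With probability tending to one,*

$$
\inf_{\lambda\in I}\|u_\lambda-u^0\|_{L^2(U)}^2\ge n^{-4/7}\Lambda^{-45},
$$

*while $\lambda=\delta^{4/7}$ gives $\|u_\lambda-u^0\|_{L^2(V)}^2\le Cn^{-4/7}\Lambda^{8/7}$.*

*Proof.* The upper bound is Proposition 3.2 with $\alpha=\sqrt\lambda$.

For the lower bound, choose $V$ so that $\operatorname{div}P\not\equiv0$ on $V$. Put $C_0=c_0^{-3/2}$ and $\varepsilon=h^{4/7}\Lambda^{-22}$. Fix a positive $\lambda\in I$, write $u=u_\lambda$ and $w=u-u^0$, and suppose that

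$$
\mathbb E\|w\|_{L^2(U)}^2\le\varepsilon^2. \tag{3.6}
$$

In Steps 1–3 we derive a contradiction for large $n$, uniformly in $\lambda$.

*Step 1: Large weights.* Let $\lambda\ge\delta^{4/7}$. With positive probability, both $\|w\|_{L^2(U)}\le2\varepsilon$ and the conclusion of Lemma 2.2 with $\alpha=1$ hold. By (2.6) we then have $\int\eta\,\xi\cdot w\le C\delta(1+X+Y)$. Hence (3.2) gives

$$
\int_V|z-P|^2\le C(\varepsilon+\delta^{3/7}).
$$

Choose a smooth $\varphi$ supported inside $V$ with $\int P:\nabla\varphi=1$. For large $n$, (3.1) yields

$$
\frac\lambda2\le\lambda\int z:\nabla\varphi=\int(\xi-w)\cdot\varphi\le C(\delta+\varepsilon).
$$

This contradicts $\lambda\ge\delta^{4/7}$.

*Step 2: Choice of a thin strip.* Now let $\lambda\le\delta^{4/7}$, and set

$$
\alpha=\min\{1,(\delta/\lambda)^{2/3}\},\qquad H=h^{1/2}\alpha^{1/4}\Lambda^{-2},\qquad L=h^{1/2}\alpha^{-3/4}\Lambda^6 .
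$$

We have $\alpha\ge\delta^{2/7}\ge\sqrt\lambda$ and $\lambda\alpha^{3/2}\le\delta$. It follows that $h\ll H\ll L\ll1$ and

$$
H^3L=h^2,\qquad L\le\alpha\Lambda^6,\qquad\frac\varepsilon H\le\Lambda^{-20},\qquad\frac{\lambda\alpha}{HL}\le\Lambda^{-3},\qquad\frac{\lambda\alpha^2}{H^2}\le\Lambda^5. \tag{3.7}
$$

If $\lambda\ge C_0\delta$, then (2.2) holds and $\mathcal B\le2\lambda\alpha^2$. In this case let $\mathcal G$ be the event in Proposition 3.2. Otherwise $k=1$ and $\alpha>c_0$, and we let $\mathcal G$ be the whole probability space. Define

$$
\mathfrak m_1=1_{\mathcal G}\big(\varepsilon^{-2}|w|^2+\alpha^{-2}|z-P|^2\big)dx,\qquad
\mathfrak m_2=\begin{cases}1_{\mathcal G}(\alpha^{-2}e+|Du|)&\text{if }k\ge2,\\0&\text{if }k=1.\end{cases}
$$

In all cases $\mathbb E(\mathfrak m_1+\mathfrak m_2)(V)\le C$. There is thus a deterministic disc $B\subset V$, with center $x_0$ and radius $2L$, whose expected mass is at most $CL^2$.

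Write $P(x_0)=\theta\otimes\nu$ with unit vectors, and let $\phi=\theta\cdot u^0$. On $B$, the gradient of $\phi$ is within $CL$ of the vector $|\nabla u^0(x_0)|\nu$. For $|\tau-\phi(x_0)|\le cL$ put

$$
W=\frac{H}{H+|\phi-\tau|},
$$

and let $S$ be the union of the pixels contained in $\{|x-x_0|\le L,\ |\phi-\tau|\le H\}$. Then $|S|\asymp HL$ and $\int_BW\le C\Lambda HL$, and $W\ge\frac12$ on $S$.

Take a smooth $\rho:\mathbb R\to[0,1]$ that equals one on $[-2,2]$ and vanishes outside $[-3,3]$. Put $\varrho=\rho((\theta\cdot u-\tau)/H)$. By the $BV$ chain rule,

$$
D\varrho=H^{-1}\vartheta\,D(\theta\cdot u).
$$

Here $\vartheta(x)$ is the average of $\rho'((\cdot-\tau)/H)$ between the lower and upper approximate limits of $\theta\cdot u$ at $x$. In particular, $|\vartheta|\le C$.

For each $x\in B$, integration over the above range of $\tau$ gives $\int W\,d\tau\le C\Lambda H$ and $\int|\vartheta|\,d\tau\le CH$. Average over $\tau$ and apply Markov's inequality. We obtain a deterministic $\tau$ and an event $\mathcal A\subset\mathcal G$ of probability at least $0.9$ on which

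$$
\int_BW\,d\mathfrak m_1+\int_B|\vartheta|\,d\mathfrak m_2\le C\Lambda HL. \tag{3.8}
$$

*Step 3: Shifting the noise.* Let

$$
\xi'=\xi+a\theta1_S,\qquad a=\sigma h|S|^{-1/2}\asymp H .
$$

In standard Gaussian coordinates this shift has length one. It therefore changes probabilities by less than $0.4$, so there is a realization with both $\xi$ and $\xi'$ in $\mathcal A$. Fix it, and denote the quantities belonging to $\xi'$ by primes.

Apply Lemma 3.1 to both solutions with $\mu=dx+|Du|+|Du'|$. Subtracting gives

$$
a\int_S\theta\cdot\psi=\int(u'-u)\cdot\psi+\lambda\int(z'-z):D\psi. \tag{3.9}
$$

We have $Du=z|Du|$, and hence $(z-z'):Du\ge\frac12|z-z'|^2|Du|$. Likewise $(z'-z):Du'\ge0$. Taking $\psi=u'-u$ and using (3.8) for both solutions, we find

$$
\|u'-u\|_2^2+\lambda\int(z-z'):Du\le a\int_S(|w|+|w'|)\le M:=C\Lambda\varepsilon H^2L. \tag{3.10}
$$

Next take $\psi=\chi_B\varrho\,\theta$. The cutoff $\chi_B$ is supported in $B$, equals one for $|x-x_0|\le L$, and satisfies $|\nabla\chi_B|\le2/L$. On $S$ we have $\varrho=1$ wherever $|w|\le H$. By (3.8), the remaining part of $S$ has measure at most $C\Lambda(\varepsilon/H)^2HL$. The left side of (3.9) is therefore at least $cH^2L$.

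To estimate the right side, write $z^\perp=(I-\theta\theta^T)z$, so that

$$
D\psi=\frac{\chi_B\vartheta}{H}\,Du-\frac{\chi_B\vartheta}{H}\,z^\perp|Du|+\varrho\,\theta\otimes\nabla\chi_B\,dx. \tag{3.11}
$$

Where $\varrho\ne0$ we have $|\phi-\tau|\le3H+|w|$. Together with (3.8), this gives

$$
\varrho\le W\Big(4+\frac{|w|}H\Big),\qquad\int_BW\Big(4+\frac{|w|}H\Big)^2\le C\Lambda HL. \tag{3.12}
$$

There are four terms to bound.

- By (3.10) and (3.12), the first integral on the right of (3.9) is at most $C\sqrt{M\Lambda HL}\le C\Lambda\sqrt{\varepsilon/H}\,H^2L$.
- The measure $(z-z'):Du$ is nonnegative. By (3.10), the first part of (3.11) contributes at most $CM/H\le C\Lambda(\varepsilon/H)H^2L$.
- The second part vanishes if $k=1$. Otherwise $|z^\perp|\le|z-P|+CL$ on $B$, and $|z-P|^2|Du|=2e$. Thus $|z^\perp|^2|Du|\le C\alpha^2\Lambda^{12}\mathfrak m_2$. By the Cauchy–Schwarz inequality, (3.7), (3.8), and (3.10), the contribution is at most
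$$
\frac CH\sqrt{\lambda M}\,\sqrt{\alpha^2\Lambda^{13}HL}\le C\sqrt{\Lambda^{19}\varepsilon/H}\;H^2L .
$$
- By (3.12), and by (3.8) for both solutions, the third part contributes at most
$$
\frac{2\lambda}L\int_B\varrho\,(|z-P|+|z'-P|)\le C\lambda\alpha\Lambda H\le C\Lambda^{-2}H^2L .
$$

By (3.7), all four terms are $o(H^2L)$. This contradicts (3.9), so (3.6) is false.

*Step 4: All weights simultaneously.* The norm $\|u_\lambda-u^0\|_{L^2(U)}$ is $\sigma h$-Lipschitz in standard Gaussian coordinates, and its root mean square exceeds $\varepsilon$. By Gaussian concentration [5], it is less than $\varepsilon/2$ with probability at most $\exp(-c\varepsilon^2/h^2)$.

With probability tending to one, $\|y\|_2\le C$. By the Poincaré inequality, $u_\lambda$ is then the mean of $y$ for all $\lambda$ above some constant $C'$. The resolvent identity gives

$$
\|u_\lambda-u_{\lambda'}\|_2\le|1-\lambda'/\lambda|\,\|y\|_2.
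$$

A union bound over a geometric grid of ratio $1+h$ in $I\cap[h^2,C']$ now gives the lower bound $\varepsilon/3$ for all $\lambda\in I$ with $\lambda\ge h^2$.

Finally, let $\lambda\le h^2$. Let $\psi$ equal $\xi$ on the pixels contained in $V$ and zero elsewhere. Then $\int|D\psi|\le C\|\psi\|_2/h$, and minimality gives $|\int(w-\xi)\cdot\psi|\le Ch\|\psi\|_2$. Thus $\|w\|_{L^2(U)}\ge\|\psi\|_2-Ch\ge c$ with probability tending to one. ■

## 4. Special cases.

### 4.1. Generic images.

*Proof of Theorem 1.1.* Choose $U\supset V$ such that $|J|+|\nabla J|>0$ on $\overline U$. Then $\nabla u^0\ne0$ there, since $J$ and $\nabla J$ both vanish at a zero of $\nabla u^0$. The product of the singular values of $\nabla u^0$ is at least $|J|$, so $s\ge c|J|$. By the implicit function theorem, $|\{x\in U:|J|\le r\}|\le Cr$. Hence, for $\alpha\le\frac12$,

$$
\int_U\frac{dx}{s+\alpha}\le C\log\frac1\alpha .
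$$

The parameters $\lambda=h^{2/3}\Lambda$ and $\alpha=\sqrt\lambda$ satisfy (2.2) and give

$$
\mathcal B\le Cn^{-2/3}\log^2n. \tag{4.1}
$$

Proposition 3.2 now proves (i).

Problem (1.2) separates into scalar problems. Apply Theorem 3.4 with $k=1$ to the channel in (G2), on a small disc inside $V$. This proves (ii).

Both conditions are open in $C^2$. Condition (G2) can be achieved by adding a small quadratic polynomial to one channel. For (G1), approximate by a smooth image and add a linear map $x\mapsto Zx$ to the first two channels. The matrices $Z$ for which $\nabla(u_1^0,u_2^0)+Z$ vanishes somewhere on $\overline\Omega$ form a compact null set. Outside this set, the map

$$
(x,Z)\mapsto\det\big(\nabla(u_1^0,u_2^0)(x)+Z\big)
$$

is a submersion. By parametric transversality, (G1) holds for almost every $Z$. ■

Combining (4.1) with Theorem 2.1 gives the corresponding result for the relaxation.

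**Corollary 4.1.** *Assume (G1), and assume (H1)–(H3) on a neighborhood of $V$. Let $\lambda=n^{-1/3}\log n$. With probability at least $1-h$, thresholding any minimizer of (2.1) gives*

$$
\|\hat u-u^0\|_{L^2(V)}^2\le Cn^{-2/3}\log^2n.
$$

### 4.2. Robust data terms.

Let $g(x,t)=\sum_i\ell(t_i-y_i(x))$ with $y=u_h^0+\xi$. Assume that $\ell$ is even and $C^3$, that its first three derivatives are bounded, and that $\ell'>0$ on $(0,\infty)$. An example is $\ell(r)=T(1-e^{-r^2/T})$, a smooth version of the truncated quadratic. Let the noise values be independent and identically distributed, with a symmetric density that is nonincreasing on $(0,\infty)$. No moments are required.

Such a distribution is a mixture of uniform distributions on intervals $[-a,a]$. For each of these, $\bar\ell(r)=\mathbb E[\ell(r-\xi_i)-\ell(\xi_i)]$ satisfies

$$
\bar\ell'(r)=\frac{\ell(r+a)-\ell(r-a)}{2a}>0\quad\text{for }r>0,\qquad\bar\ell''(0)=\frac{\ell'(a)}a>0 .
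$$

Both signs persist under mixing, so $\bar\ell(r)\asymp r^2$ on bounded intervals. Since $|u_h^0-u^0|\le Ch$ on $U$, the functions $\gamma_i(x,t)=\ell(t-y_i)-\ell(u_i^0-y_i)$ satisfy (H1)–(H3).

### 4.3. Optical flow.

Let $g(x,t)=\frac12|F(x,t)-y(x)|^2$, where $F$ is vector-valued and $C^2$. For optical flow, $F(x,t)=I_2(x+t)$ is the shifted second frame. Let $y$ be the pixelwise average of $F(x,u^0(x))$ plus independent centered pixel noise $\xi$. Suppose that matches are unambiguous and the noise is moderate, in the sense that for some $c_1>0$

$$
|F(x,t)-F(x,u^0(x))|\ge c_1|t-u^0(x)|\quad\text{on }U\times\Gamma^k,\qquad|\xi|\le\frac{c_1^2}{4(1+\|\partial_t^2F\|_\infty)} .
$$

Put $r=y-F(x,u^0)=\xi+O(h)$. For small $h$, Taylor's formula gives

$$
g(x,t)-g(x,u^0)\ge\frac{c_1^2}4|t-u^0|^2-\big(\partial_tF(x,u^0)^Tr\big)\cdot(t-u^0).
$$

The right side is separable and satisfies (H1)–(H3), although $g$ itself need not be convex or separable.

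### 4.4. Other couplings.

Let $f(Z)=(\sum_i|Z_i|^p)^{1/p}$ with $1<p<\infty$, as in [23, section 3.5]. If no row of $Z$ vanishes, then $f^p$ is smooth near $Z$ with positive definite Hessian. The kernel of $D^2f(Z)$ is therefore $\mathbb RZ$. Theorem 3.3 thus applies to each of these couplings wherever $\nabla u^0$ has rank two and no channel has a critical point.

The regularizer $(\sum_iTV(u_i)^2)^{1/2}$ of [4] couples the channels only globally. By the subdifferential chain rule, its ROF minimizer solves (1.2) for some data-dependent weights. It is therefore subject to the lower bound in Theorem 1.1(ii).

## 5. Conclusion.

On generic smooth regions, pointwise $l^2$-coupling improves the denoising exponent of total variation from at best $4/7$ to the minimax exponent $2/3$. The gain requires the image to vary in two independent directions, and it does not rely on shared edges. Under (H1)–(H3), the channelwise convex relaxation attains the same exponent for nonconvex data terms without having to be tight. The spectral and nuclear norms are not elliptic at matrices of rank two, and their rates remain to be determined.

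## Appendix A. Proof of Lemma 2.2.

Extend $\zeta$ by zero. For deterministic $\phi\in L^2$, the integral of $\zeta\cdot\phi$ over a pixel $p$ is centered and bounded by $h\|\phi\|_{L^2(p)}\sup_p|\zeta|$. By independence,

$$
\mathbb P\Big(\Big|\int\zeta\cdot\phi\Big|>\tau h\|\phi\|_2\Big)\le2e^{-c\tau^2}. \tag{A.1}
$$

Moreover, $\|\zeta\|_\infty\le C\sqrt\Lambda$ outside an event of probability $h^{11}$.

Let $r=h^2$, and let $\zeta_r$ be the convolution of $\zeta$ with a Gaussian of width $r$. Then

$$
\Big|\int(\zeta-\zeta_r)\cdot\varphi\Big|\le Cr\|\zeta\|_\infty\int|D\varphi|\le C\delta\alpha\int|D\varphi|,
$$

so it suffices to treat $\zeta_r$.

Put $A=\Pi_P+\alpha^2(I-\Pi_P)$, and solve $\alpha^{-2}\psi-\operatorname{div}A\nabla\psi=\zeta_r$ on $\mathbb R^2$. With $F=(\alpha^{-1}\psi,A^{1/2}\nabla\psi)$, integration by parts gives

$$
\Big|\int\zeta_r\cdot\varphi\Big|\le\|F\|_{L^\infty(\Omega)}\Big(\frac1\alpha\int|\varphi|+\int|\Pi_PD\varphi|+\alpha\int|D\varphi|\Big).
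$$

The symbol of the operator is

$$
\Sigma(\omega)=(\alpha^{-2}+|\omega|^2)I-(1-\alpha^2)\,P\omega\otimes P\omega .
$$

Choose coordinates with $|P\omega|^2=(1-s^2)\omega_1^2+s^2\omega_2^2$, and put $\beta=s+\alpha\le2$. Since $s^2\le\frac12$, the least eigenvalue of $\Sigma$ is at least

$$
1+\max(\alpha,s)^2\omega_1^2+\tfrac12\omega_2^2\ge\tfrac14(1+\beta^2\omega_1^2+\omega_2^2).
$$

Write $F=\mathcal K*\zeta$. Plancherel's theorem and the substitution $\omega_1'=\beta\omega_1$ give

$$
\|\mathcal K\|_2^2=\frac1{4\pi^2}\int e^{-r^2|\omega|^2}\operatorname{tr}\Sigma(\omega)^{-1}d\omega\le\frac{C\Lambda}\beta .
$$

Since $\Sigma\ge I$, we also have $\|\nabla\mathcal K\|_2\le Cr^{-2}$. Thus $F$ is Lipschitz with constant $Ch^{-4}\sqrt\Lambda$. Apply (A.1) with $\tau=C\sqrt\Lambda$ to the components of $F$ on an $h^5$-net of $\Omega$. For large $C$ this gives $\|F\|_{L^\infty(\Omega)}\le C\delta\beta^{-1/2}$ with the required probability. ■

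## Appendix B. Proof of Lemma 3.1.

Minimality and homogeneity give, for $\psi\in BV(\Omega;\mathbb R^k)\subset L^2$,

$$
\Big|\int(u-y)\cdot\psi\Big|\le\lambda\int f(D\psi),\qquad\int(y-u)\cdot u=\lambda\int f(Du). \tag{B.1}
$$

By the Hahn–Banach theorem there is $z$ with $f_*(z)\le1$ that satisfies (3.1) for $\psi\in W^{1,1}$. Choose the one of least $L^2$-norm. It depends measurably on $y$. Indeed, it is the limit of the minimizers obtained by penalizing the residual of (3.1) quadratically in $(H^1)^*$, and these depend continuously on $y$.

Extend $z$ and $u-y$ by zero, so that $\lambda\operatorname{div}z=u-y$ on $\mathbb R^2$. A subsequence of the mollifications of $z$ converges weakly-$*$ in $L^\infty(\mu)$. The limit has dual norm at most one and equals $z$ Lebesgue almost everywhere. We take it as our representative.

Given $\psi$ with $|D\psi|\ll\mu$, extend it to a compactly supported $BV$ function with $|D\psi|(\partial\Omega)=0$. Testing the mollified equation with $\psi$ and passing to the limit gives (3.1). Taking $\psi=u$ and comparing with (B.1), we obtain $\int z:Du=\int f(Du)$. Since $z:Du\le f(Du)$, the two measures coincide. ■
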